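# The Width Needed for Low Sensitivity Interpolation of Every Order in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feed-forward net with one hidden layer and $\ell$ real outputs is asked to interpolate through $N$ points so that its derivatives of orders $1$ through $s$ at the inputs are as small as desired. The activation may be any smooth sigmoid definable in an o-minimal structure, such as tanh. For each fixed $s$ and affinely independent inputs, we show that the number of neurons needed for arbitrary outputs has order $\min\{N,\ell N^{s/(s+1)}\}$. The weights are unrestricted. The same thresholds determine the rate at which the best output error tends to zero with the size of the input noise.

In every input dimension $n$, we also find the order of the largest number of suitably placed inputs that a given width can handle. For $N\ge n$ inputs in general position, a width of order $\min\{N,\ell N/n^{1/(s+1)}\}$ suffices. When $N\gg n$, this last bound is proved optimal only for rapidly saturating sigmoids and for nets whose first-layer weight vectors all grow without bound and dominate the output weights.

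## 1. INTRODUCTION

This paper asks how many hidden neurons a net needs in order to store real numbers at given inputs and return them accurately when the inputs are noisy. A small first derivative at the inputs suppresses noise to first order. Small derivatives up to order $s$ suppress it to order $s$.

We determine the cost of each order in high dimension. At $N$ affinely independent inputs and with one output, a single neuron interpolates any data. Suppressing noise to orders $1,2,3,\dots$ takes widths of order
$$N^{1/2},\quad N^{2/3},\quad N^{3/4},\ \dots$$
Consequently, let the width be $\lfloor N^\kappa\rfloor$, where $0<\kappa<1$, $1/(1-\kappa)$ is not an integer, and $N$ is large. For almost all outputs, the best error under input noise of size $\delta\to0$ then has exact order $\delta^{\lfloor 1/(1-\kappa)\rfloor}$. These results hold for all smooth definable sigmoids. The lower bounds hold for every set of inputs and allow arbitrarily large weights.

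The problem comes from Martin (Reference 1), who treated $s=1$ with $N-1$ neurons. Sontag (Reference 2) studied interpolation capacity with no condition on derivatives. Without such a condition, order $\lceil N/n\rceil$ neurons suffice for $N$ generic inputs in $\mathbf R^n$ and one output (References 3 through 5). The law of robustness conjectured in Reference 6, and proved up to a logarithm for piecewise linear activations in Reference 7, concerns the global Lipschitz constant. Reference 8 treats finitely many classes and a fixed noise radius, and its lower bound on the width disappears as the radius tends to zero. We know of no earlier determination of the width for $s\ge2$.

Several tools are borrowed. Grouping inputs on hyperplanes is Baum's idea (Reference 3). Obtaining polynomials from finite differences of neurons is classical (Reference 9). The identity in Lemma 3.1 is modeled on constructions in private information retrieval (References 10 and 11). The averaging step in Proposition 4.1 follows the sampling lemma of Reference 12. The main new ingredient is the dimension inequality of that proposition.

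Section 2 states the results. Section 3 assigns the weights. Section 4 proves the lower bounds and assembles the main theorems. Three technical lemmas are proved in the Appendix.

## 2. NOTATION AND STATEMENT OF MAIN RESULTS

A *net of width* $m\ge1$ is a map $F:\mathbf R^n\to\mathbf R^\ell$ of the form
$$F(z)=\alpha_0+\sum_{j=1}^m\alpha_j\,S(w_j\cdot z+\beta_j),\tag{2.1}$$
where $\alpha_j\in\mathbf R^\ell$, $w_j\in\mathbf R^n$, and $\beta_j\in\mathbf R$.

Fix an o-minimal expansion of the real field, to which the word *definable* will refer. We call $S$ a *tame sigmoid* if it is $C^\infty$ and definable and $S(t)\to\pm1$ as $t\to\pm\infty$. **Throughout the paper, $S$ is a tame sigmoid.** The functions $\tanh$, $\frac2\pi\arctan$, and $\operatorname{erf}$ qualify, since the Pfaffian closure of the real field is o-minimal (Reference 13). We say that $S$ *saturates rapidly* if $t^a(S(t)-\operatorname{sgn}t)\to0$ as $|t|\to\infty$ for every integer $a\ge0$. This holds for tanh and erf.

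Definability is preserved by first-order formulas, and hence by limits, derivatives, and suprema. We also use three standard facts (References 14 and 15).

- **Monotonicity.** A definable function on an interval has one-sided limits in $[-\infty,\infty]$ at the endpoints.
- **Definable choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** For each $r$, the domain of a definable map splits into finitely many $C^r$ cells on each of which the map is $C^r$. In particular, a definable set either contains an open box or has measure zero.

**Lemma 2.1.** Let $a\ge0$ be an integer such that $t^a(S(t)-\operatorname{sgn}t)\to0$ as $|t|\to\infty$. Then $t^{a+d}S^{(d)}(t)\to0$ for every $d\ge1$.

The proof is in the Appendix. The hypothesis always holds for $a=0$.

Let $X=\{x_1,\dots,x_N\}\subset\mathbf R^n$ consist of $N\ge2$ distinct inputs, and let $y=(y_1,\dots,y_N)\in(\mathbf R^\ell)^N$. The net $F$ *interpolates* $y$ if $F(x_i)=y_i$ for all $i$. Its *sensitivity of order $s$* is
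$$\operatorname{sens}_s(F)=\max_i\ \max_{1\le|\gamma|\le s}|\partial^\gamma F(x_i)|,$$
with $\operatorname{sens}_0=0$. Let $\mu_s(X)$ be the least $m$ such that, for every $y$ and every $\varepsilon>0$, some net of width $m$ interpolates $y$ with $\operatorname{sens}_s\le\varepsilon$.

The best error under noise of size $\delta$ is
$$E_m(y,\delta)=\inf_F\ \max_i\ \sup_{|h|\le\delta}|F(x_i+h)-y_i|,\tag{2.2}$$
where $F$ ranges over all nets of width $m$. The symbol $C_s\ge1$ denotes a constant depending only on $s$, not necessarily the same in different statements.

**Theorem 2.1. (Width for Low Sensitivity of Order $s$).** Let $s\ge1$ and $M=\min\{N,\ell N^{s/(s+1)}\}$.

(a) If $X$ is affinely independent and $m\ge C_sM$, then $\mu_s(X)\le m$. Moreover, $E_m(y,\delta)=O(\delta^{s+1})$ as $\delta\to0$, for every $y$.

(b) If $X$ is arbitrary and $m<M/(4s+8)$, then for almost every $y$ there is $\varepsilon>0$ such that no net of width $m$ interpolates $y$ with $\operatorname{sens}_s\le\varepsilon$. Moreover, for almost every $y$,
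$$\liminf_{\delta\to0}\delta^{-s}E_m(y,\delta)>0.$$

**Corollary 2.1. (The Noise Exponent).** Let $\ell=1$ and $0<\kappa<1$, with $1/(1-\kappa)$ not an integer. Put $e=\lfloor1/(1-\kappa)\rfloor$ and $m=\lfloor N^\kappa\rfloor$. Suppose that $X$ is affinely independent and $N$ is large enough in terms of $\kappa$. Then for almost every $y$ there are $c,C>0$, depending on the data, such that
$$c\,\delta^e\le E_m(y,\delta)\le C\,\delta^e\qquad\text{for all small }\delta.$$

The next result covers every input dimension.

**Theorem 2.2. (Capacity of Order $s$).** For $s,m,n,\ell\ge1$, the largest size of a set $X\subset\mathbf R^n$ with $\mu_s(X)\le m$ is within a factor $C_s$ of
$$m+\frac m\ell\,\min\Big\{n,\Big(\frac m\ell\Big)^{1/s}\Big\}.$$

Call a net *$\varepsilon$-steep* if $|w_j|\ge1/\varepsilon$ and $|\alpha_j|\le|w_j|$ for $1\le j\le m$. The families of Reference 1 are eventually $\varepsilon$-steep for every $\varepsilon$. Define $\mu_s^*(X)$ like $\mu_s(X)$, with the added requirement that the net be $\varepsilon$-steep. The set $X$ is in *general position* if each subset of at most $n+1$ points is affinely independent.

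**Theorem 2.3. (Inputs in General Position).** Let $s\ge1$ and let $X$ be in general position. Put $n_*=\min\{N,n\}$ and $M_*=\min\{N,\ell N/n_*^{1/(s+1)}\}$. Then
$$\mu_s(X)\le\mu_s^*(X)\le C_sM_*.$$
If $S$ saturates rapidly, then also $\mu_s^*(X)\ge M_*/(4s+8)$.

## 3. WEIGHT ASSIGNMENT FOR EXACT INTERPOLATION AND CONTROL OF HIGHER DERIVATIVES

In this section $s\ge0$. We first record what the staircase construction underlying Reference 1 gives at higher orders.

**Proposition 3.1.** For every $X$ and $s$, we have $\mu_s^*(X)\le N-1$. Also, $E_{N-1}(y,\delta)=0$ for all small $\delta$.

**Proof.** Choose $v$ and relabel so that $v\cdot x_1<\dots<v\cdot x_N$. Pick $\tau_j$ strictly between $v\cdot x_j$ and $v\cdot x_{j+1}$, and use the neurons $S(K(v\cdot z-\tau_j))$.

Interpolation is a square linear system for $\alpha_0,\dots,\alpha_{N-1}$. As $K\to\infty$, its matrix tends to the invertible matrix whose $i$th row is $(1,(\operatorname{sgn}(v\cdot x_i-\tau_j))_j)$. Hence the system has bounded solutions for large $K$, and the resulting nets are eventually $\varepsilon$-steep. Their derivatives at the inputs tend to zero by Lemma 2.1. They converge uniformly to $y_i$ on a fixed ball about $x_i$. ////

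### 3.1. A FLAT POLYNOMIAL INTERPOLANT

Call a finite set $X\subset\mathbf R^n$ *$k$-coded* if there are affine maps $u^0,\dots,u^s:\mathbf R^n\to\mathbf R^k$ with two properties:

- For $x\in X$, each $u^a(x)$ is one of the standard basis vectors $e_1,\dots,e_k$.
- The map $x\mapsto(u^0(x),\dots,u^s(x))$ is injective on $X$.

An affinely independent set of at most $k^{s+1}$ points is $k$-coded, because affine maps can be prescribed arbitrarily on it.

Fix a polynomial $\varphi$ with $\varphi(t)=O(t^{s+1})$ at $0$ and $\varphi(t)=1+O((t-1)^{s+1})$ at $1$. Define
$$Q_a(t_0,\dots,t_s)=t_a\prod_{b<a}(\varphi(t_b)-t_b)\prod_{b>a}\varphi(t_b)\qquad(0\le a\le s).$$

**Lemma 3.1.** Let $X$ be $k$-coded and $\ell=1$. There are polynomials $P_y$, linear in $y$, such that
$$P_y(x_i+h)=y_i+O(|h|^{s+1})\qquad(1\le i\le N).\tag{3.1}$$
Moreover, $P_y(z)$ is a sum of $(s+1)k^s$ terms $Q_a(L_0(z),\dots,L_s(z))$, where the $L_b$ are affine functions whose coefficients depend continuously on $y$.

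**Proof.** Let $T$ be the multilinear form on $(\mathbf R^k)^{s+1}$ that equals $y_i$ at $(u^0(x_i),\dots,u^s(x_i))$ and vanishes at all other tuples of basis vectors. Apply $\varphi$ to each coordinate to define $\psi^a=\varphi(u^a)$, and put $\chi^a=\psi^a-u^a$. Set
$$P_y=T(\psi^0,\dots,\psi^s)-T(\chi^0,\dots,\chi^s).$$
At $x_i+h$ we have $\psi^a=u^a(x_i)+O(|h|^{s+1})$ and $\chi^a=O(|h|)$. This gives Equation 3.1.

Since $\psi^a-\chi^a=u^a$, telescoping gives
$$P_y=\sum_{a=0}^sT(\chi^0,\dots,\chi^{a-1},u^a,\psi^{a+1},\dots,\psi^s).$$
In the $a$th summand, expand every argument except $u^a$ in the standard basis. For each of the $k^s$ choices of indices $(i_b)_{b\ne a}$ we obtain $Q_a(L_0,\dots,L_s)$, where $L_b=u^b_{i_b}$ for $b\ne a$ and
$$L_a(z)=T(e_{i_0},\dots,u^a(z),\dots,e_{i_s}).$$
These functions are affine in $z$, with coefficients continuous in $y$. ////

### 3.2. EXACT INTERPOLATION AND DERIVATIVE CONTROL

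**Theorem 3.1.** If $X$ is $k$-coded and $m\ge C_s\ell k^s$, then $\mu_s(X)\le m$ and $E_m(y,\delta)=O(\delta^{s+1})$ for every $y$.

**Proof.** We use separate neurons for each output, so assume $\ell=1$.

Since $S$ is not a polynomial, for each $d\ge1$ there is $b$ with $S^{(d)}(b)\ne0$. We have
$$\sigma^{-d}\sum_{r=0}^d(-1)^{d-r}\binom drS(b+r\sigma t)=t^d\int_{[0,1]^d}S^{(d)}\big(b+\sigma t(\tau_1+\dots+\tau_d)\big)\,d\tau.$$
As $\sigma\to0$, this tends to $S^{(d)}(b)t^d$ in $C^{s+1}$ on compact sets. Each $Q_a$ is a fixed linear combination of positive powers of linear forms. It is therefore such a limit of nets with $\alpha_0=0$ whose width depends only on $s$.

Substitute these nets into Lemma 3.1. We obtain nets $F_{y',\sigma}$ of width at most $C_sk^s$, with $\alpha_0=0$ and weights continuous in $y'$. They tend to $P_{y'}$ in $C^{s+1}$ on compact sets, uniformly for $y'$ in the closed unit ball $\mathcal B$ about $y$.

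Put $V(y')=(F_{y',\sigma}(x_i))_i$. For small $\sigma$, Equation 3.1 gives $|V(y')-y'|\le1$ on $\mathcal B$. By Brouwer's theorem, the map $y'\mapsto y+y'-V(y')$ has a fixed point in $\mathcal B$. The corresponding net interpolates $y$ exactly.

As $\sigma\to0$, the derivatives of this net of orders $1$ through $s$ at the inputs tend to zero. Its derivatives of order $s+1$ stay bounded on the unit balls about the inputs. Taylor's formula now gives $E_m(y,\delta)\le C\delta^{s+1}$ for $\delta\le1$, with $C$ independent of $\delta$. ////

### 3.3. SEVERAL BLOCKS OF INPUTS

**Theorem 3.2.** Suppose that $X$ is partitioned into $b$ blocks. Suppose each block is $k$-coded and is the intersection of $X$ with a hyperplane. Then $\mu_s^*(X)\le C_s\ell\,b\,k^s$.

**Proof.** Again assume $\ell=1$. Solve the Vandermonde system
$$\sum_{r=1}^{s+1}\lambda_r=1,\qquad\sum_{r=1}^{s+1}\lambda_rr^d=0\quad(1\le d\le s).$$
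For each block, take the net $F_{y',\sigma}$ of the preceding proof, and let $\rho=0$ be an affine equation of the block's hyperplane. Replace every neuron $S(t(z))$ of that net by
$$\frac12\sum_{r=1}^{s+1}\lambda_r\Big[S\big(t(z)+rK\rho(z)\big)+S\big(t(z)-rK\rho(z)\big)\Big].\tag{3.2}$$
This multiplies the width by $2(s+1)$.

By Taylor's formula, Expression 3.2 equals $S(t(z))+O(|\rho(z)|^{s+1})$ near the hyperplane. Values and derivatives up to order $s$ on the block are therefore unchanged, for every $K$. At any other input, $\rho\ne0$. There the value of Expression 3.2 tends to zero as $K\to\infty$, and so do its derivatives, by Lemma 2.1. For fixed $\sigma$ these limits are uniform in $y'\in\mathcal B$.

Add the nets for all blocks. Choose $\sigma$ small and then $K$ large. For every $y'\in\mathcal B$, the sum has sensitivity at most $\varepsilon$, and its vector of values is within distance $1$ of $y'$. Its output weights do not depend on $K$, while all its first-layer weight vectors grow linearly in $K$. So it is also $\varepsilon$-steep for large $K$. Brouwer's theorem gives exact interpolation as before. ////

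## 4. LOWER BOUNDS AND PROOFS OF THE MAIN RESULTS

We shall differentiate a family of low sensitivity nets with respect to the stored outputs. Section 4.1 treats the linear problem that results, and Section 4.2 justifies the differentiation.

### 4.1. THE LINEARIZED PROBLEM

Fix $s\ge1$, an integer $q\ge0$, and sets $A_1,\dots,A_N\subset\{1,\dots,m\}$. A *flat linear system* consists of the following objects, for $\nu=1,2,\dots$:

- points $x_i^\nu\to x_i$;
- a subspace $Y^\nu\subset(\mathbf R^\ell)^N$ of codimension at most $q$;
- affine maps $B_y^\nu:\mathbf R^n\to\mathbf R^m$ that depend linearly on $y\in Y^\nu$;
- polynomials $c_i^\nu(h)$ with values in the $\ell\times m$ matrices, whose columns outside $A_i$ vanish.

We require that
$$c_i^\nu(h)\,B_y^\nu(x_i^\nu+h)=y_i+\epsilon_i^\nu(y,h)+O(|h|^{s+1})\qquad(y\in Y^\nu).\tag{4.1}$$
Here $\epsilon_i^\nu(y,\cdot)$ is a polynomial of degree at most $s$ whose coefficients have size at most $\varepsilon_\nu|y|$, with $\varepsilon_\nu\to0$. No bound uniform in $\nu$ is assumed on $B^\nu$, on $c_i^\nu$, or on the remainder.

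**Proposition 4.1.** Suppose a flat linear system exists, and let $a>0$ satisfy $\frac1N\sum_i|A_i|\le a$. For all integers $k\ge1$ and $r\ge0$,
$$N\ell\le q+km+ra+\frac{Nm}{(r+1)D},\qquad D=\binom{k+s-2}{s-1}.\tag{4.2}$$
Moreover,
$$N\ell\le2q+2m+(2s+4)\,m\,(a/\ell)^{1/s}\qquad\text{and}\qquad N\ell\le q+(n+1)m.\tag{4.3}$$

The lack of uniform bounds is handled by the next lemma, which is proved in the Appendix.

**Lemma 4.1.** Let $T^\nu(p):\mathbf R^m\to\mathcal E$ be linear maps into a fixed finite-dimensional space. Suppose their entries are polynomials of bounded degree in a real vector $p$. After passing to a subsequence, there are an integer $\varrho\le m$ and a nonzero polynomial map $p\mapsto\omega(p)\in\bigwedge^\varrho\mathcal E$ with the following property. If $\omega(p)\ne0$ and $p^\nu\to p$, then the range of $T^\nu(p^\nu)$ converges to the $\varrho$-dimensional subspace
$$\Lambda(p)=\{v\in\mathcal E:v\wedge\omega(p)=0\}.$$

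**Proof of Proposition 4.1.** Put $d=s-1$. Let $H$ be the space of forms of degree $d$ in $\lambda=(\lambda_1,\dots,\lambda_k)$, so that $\dim H=D$. Let $f_i^\nu$ be the homogeneous part of degree $d$ of $c_i^\nu$. For a nonempty set $J\subset\{1,\dots,N\}$ and an $n\times k$ matrix $p$, define
$$T_J^\nu(p):\mathbf R^m\to(H^\ell)^J,\qquad b\mapsto\big(f_i^\nu(p\lambda)\,b\big)_{i\in J}.$$
Apply Lemma 4.1 to each $J$ in turn, obtaining $\omega_J$ and $\Lambda_J$.

For $\phi\in H^\ell$ and $i\in J$, let $[\phi]_i\in(H^\ell)^J$ have $\phi$ in position $i$ and zero elsewhere. When $\omega_J(p)\ne0$, put
$$U_{i,J}(p)=\{v\in\mathbf R^\ell:[v\lambda_k^d]_i\in\Lambda_J(p)\},$$
and let $u_{i,J}$ be the minimum of its dimension over such $p$. This space is the kernel of the map $v\mapsto[v\lambda_k^d]_i\wedge\omega_J(p)$, which is polynomial in $p$. Hence the minimum is attained for all $p$ outside a proper algebraic set.

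*Step 1.* We claim that
$$\sum_{i\in J}u_{i,J}\le m/D.\tag{4.4}$$

Fix $p$ with $\omega_J(p)\ne0$. For each $k\times k$ matrix $g$ near the identity, we have $\omega_J(pg)\ne0$ and
$$\Lambda_J(pg)=\{\phi\circ g:\phi\in\Lambda_J(p)\},$$
because the same relation holds between the ranges of $T_J^\nu(pg)$ and $T_J^\nu(p)$.

Fix $i\in J$ and put $V_i=\{\phi\in H^\ell:[\phi]_i\in\Lambda_J(p)\}$. The linear forms $\tau(\lambda)=(g^{-1}\lambda)_k$ fill a neighborhood of $\lambda_k$. For each of them, $V_i$ contains $v\tau^d$ for every $v\in U_{i,J}(pg)$, a space of dimension at least $u_{i,J}$.

For $1\le t\le\ell$, let
$$G_t=\{\phi_t:\phi\in V_i,\ \phi_1=\dots=\phi_{t-1}=0\}\subset H.$$
Then $\dim V_i=\sum_t\dim G_t$. The $d$th powers of linear forms span $H$. So if $G_t\ne H$, the condition $\tau^d\in G_t$ defines a proper algebraic set of forms $\tau$. Choose $\tau$ in our neighborhood and outside all these sets, with a corresponding $g$.

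An echelon basis of $U_{i,J}(pg)$ has at least $u_{i,J}$ distinct leading positions $t$. At each of them $\tau^d\in G_t$, and therefore $G_t=H$. Thus $\dim V_i\ge Du_{i,J}$. The spaces $[V_i]_i$, $i\in J$, form a direct sum inside $\Lambda_J(p)$, whose dimension is at most $m$. This proves Inequality 4.4.

*Step 2.* We claim that for every $I\subset\{1,\dots,N\}$,
$$N\ell\le q+km+\sum_{i\in I}|A_i|+\sum_{i\notin I}u_{i,I\cup\{i\}}.\tag{4.5}$$

Choose $p_1,\dots,p_{k-1},z\in\mathbf R^n$ so that, for each $i\notin I$, the matrix
$$p(i)=(p_1,\dots,p_{k-1},z-x_i)$$
has $\omega_{I\cup\{i\}}(p(i))\ne0$ and attains the minimum $u_{i,I\cup\{i\}}$. This only requires avoiding finitely many proper algebraic sets.

Write $\bar B$ for the linear part of an affine map $B$. Let $Z^\nu$ consist of those $y\in Y^\nu$ for which
$$B_y^\nu(z)=0,\qquad\bar B_y^\nu p_1=\dots=\bar B_y^\nu p_{k-1}=0,$$
and for which the entries of $B_y^\nu(x_j^\nu)$ indexed by $A_j$ vanish for every $j\in I$. The codimension of $Z^\nu$ in $(\mathbf R^\ell)^N$ is at most $q+km+\sum_{j\in I}|A_j|$. Along a subsequence, $Z^\nu$ converges to a subspace $Z$ with the same bound on its codimension.

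Take $y\in Z$ and $y^\nu\in Z^\nu$ with $y^\nu\to y$. Abbreviate $B^\nu=B^\nu_{y^\nu}$. For $j\in I$, the left side of Equation 4.1 at the $j$th input equals $c_j^\nu(h)\bar B^\nu h$. Its terms of degrees $0$ and $s$ give
$$y_j=0,\qquad f_j^\nu(h)\,\bar B^\nu h\to0\qquad(j\in I).\tag{4.6}$$
Here and below, limits of polynomials are taken coefficient by coefficient.

Now fix $i\notin I$, and put
$$J=I\cup\{i\},\qquad p^\nu=(p_1,\dots,p_{k-1},z-x_i^\nu),\qquad b^\nu=B^\nu(x_i^\nu).$$
The definition of $Z^\nu$ gives
$$\bar B^\nu p^\nu\lambda=-\lambda_kb^\nu,\qquad B^\nu(x_i^\nu+p^\nu\lambda)=(1-\lambda_k)b^\nu.$$
Substitute $h=p^\nu\lambda$ in Limit 4.6 and divide by $-\lambda_k$. Since $p^\nu$ is bounded, we get
$$f_j^\nu(p^\nu\lambda)\,b^\nu\to0\qquad(j\in I).$$

The same substitution in Equation 4.1 shows that the Taylor polynomial of degree $s$ of $(1-\lambda_k)c_i^\nu(p^\nu\lambda)b^\nu$ tends to the constant $y_i$. Multiply by $1+\lambda_k+\dots+\lambda_k^s$ and take the terms of degree $d$. The result is
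$$f_i^\nu(p^\nu\lambda)\,b^\nu\to y_i\lambda_k^d.$$

Together, these limits say that $T_J^\nu(p^\nu)b^\nu\to[y_i\lambda_k^d]_i$. Lemma 4.1 now gives $y_i\in U_{i,J}(p(i))$. Since also $y_j=0$ for $j\in I$, we conclude that $\dim Z\le\sum_{i\notin I}u_{i,I\cup\{i\}}$. This proves Inequality 4.5.

*Step 3.* If $r<N$, average Inequality 4.5 over all sets $I$ of size $r$. The first sum has average at most $ra$. By Inequality 4.4, the second has average
$$\binom Nr^{-1}\sum_{|J|=r+1}\ \sum_{i\in J}u_{i,J}\le\frac{N-r}{r+1}\cdot\frac mD.$$
If $r\ge N$, take $I=\{1,\dots,N\}$ instead. In both cases Inequality 4.2 follows.

Next put $R=(a/\ell)^{1/s}$, $k=\lceil sR\rceil$, and $r=\lfloor2m/(\ell D)\rfloor$. Then $D\ge(k/s)^{s-1}\ge R^{s-1}$, so $ra\le2mR$. Also $km\le m+smR$, and the last term of Inequality 4.2 is less than $N\ell/2$. This gives the first of Inequalities 4.3.

Finally, if $B_y^\nu=0$, then Equation 4.1 gives $|y_i|\le\varepsilon_\nu|y|$ for every $i$. Hence $y\mapsto B_y^\nu$ is injective on $Y^\nu$ for large $\nu$. This gives the second inequality. ////

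### 4.2. FROM NETS TO THE LINEARIZED PROBLEM

The following lemma, also proved in the Appendix, lets us differentiate error terms that tend to zero.

**Lemma 4.2.** Let $g(\xi,\varepsilon)$ be a definable vector-valued map on $U\times(0,\varepsilon_0)$, where $U$ is an open box. Let $r\ge1$.

(i) After shrinking $U$ and $\varepsilon_0$, the map $g$ is $C^r$. In particular, it is then constant if it takes finitely many values.

(ii) Suppose $g(\xi,\varepsilon)\to0$ as $\varepsilon\to0$ for each $\xi$. After a further shrinking, the same is true of all its $\xi$-derivatives of order at most $r$.

Only the first layer of the net plays a special role. We therefore consider all maps
$$F(z)=\Psi(Wz+\beta,\eta),\qquad W\in\mathbf R^{m\times n},\ \beta\in\mathbf R^m,\ \eta\in\mathbf R^q,\tag{4.7}$$
where $\Psi$ is a fixed definable $C^\infty$ map into $\mathbf R^\ell$. This includes layered nets of any depth with smooth definable activations. The nets of Equation 2.1 have $q=\ell(m+1)$.

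**Theorem 4.1.** Let $s\ge1$. Suppose that one of the following conditions holds for all output vectors $\xi\in(\mathbf R^\ell)^N$ in a set of positive measure.

(a) For each $\varepsilon>0$, some map of the form 4.7 satisfies $|\partial^\gamma(F-\xi_i)(x_i)|\le\varepsilon$ for all $i$ and all $|\gamma|\le s$.

(b) We have $\liminf_{\delta\to0}\delta^{-s}E(\xi,\delta)=0$, where $E$ is defined by Equation 2.2 using maps of the form 4.7.

Then Inequalities 4.2 and 4.3 hold with $a=m$.

**Proof.** Each condition defines a definable set of vectors $\xi$, so it holds on an open box $U$. We construct a flat linear system with $A_i=\{1,\dots,m\}$.

In case (a), definable choice gives suitable weights $(W,\beta,\eta)$ as a definable function of $(\xi,\varepsilon)$. By Lemma 4.2 we may assume that this function is $C^1$, and that the first $\xi$-derivatives of all the errors $\partial^\gamma(F-\xi_i)(x_i)$, $|\gamma|\le s$, tend to zero with $\varepsilon$.

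Fix $\xi^0\in U$ and a sequence of values of $\varepsilon$ tending to zero. Let $D_y$ denote differentiation with respect to $\xi$ in the direction $y$, at $\xi^0$ and at the $\nu$th value of $\varepsilon$. Put
$$Y^\nu=\{y:D_y\eta=0\},\qquad B_y^\nu(z)=(D_yW)z+D_y\beta.$$
For $y\in Y^\nu$, the chain rule gives
$$D_yF(z)=\Psi'(Wz+\beta,\eta)\,B_y^\nu(z),$$
where $\Psi'$ is the derivative in the first argument.

Let $x_i^\nu=x_i$, and let $c_i^\nu$ be the Taylor polynomial of degree $s$ at $h=0$ of $\Psi'(W(x_i^\nu+h)+\beta,\eta)$. The operator $D_y$ commutes with derivatives in $z$, and $D_y\xi_i=y_i$. The convergence of the differentiated errors is therefore exactly Equation 4.1.

In case (b), monotonicity shows that the lower limit is a limit. Choose weights definably in $(\xi,\delta)$ so that the error on the balls of radius $\delta$ is at most $E(\xi,\delta)+\delta^{s+1}$. For $u$ in a box inside the unit ball, the functions
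$$g_i(\xi,u,\delta)=\delta^{-s}\big(F(x_i+\delta u)-\xi_i\big)$$
tend to zero with $\delta$. Apply Lemma 4.2(i) to the weights. Then apply Lemma 4.2(ii) to the $g_i$, in the variables $(\xi,u)$ and with $r=s+1$. At some point $(\xi^0,u^0)$ we obtain
$$D_y\partial_u^\gamma g_i=\delta^{|\gamma|-s}\,D_y\partial_z^\gamma(F-\xi_i)(x_i+\delta u^0)\to0\qquad(|\gamma|\le s).$$
The factor $\delta^{|\gamma|-s}$ is at least $1$ for $\delta\le1$. The construction of case (a) therefore applies with $x_i^\nu=x_i+\delta_\nu u^0$, where $\delta_\nu\to0$.

In both cases Proposition 4.1 finishes the proof. ////

### 4.3. PROOFS OF THE MAIN RESULTS

For one hidden layer, $q=\ell(m+1)\le2\ell m$. Inequalities 4.3 then give
$$N\le6m+(2s+4)\,\frac m\ell\Big(\frac a\ell\Big)^{1/s},\qquad N\le2m+\frac{2nm}\ell.\tag{4.8}$$

**Proof of Theorem 2.1.** Part (a) follows from Proposition 3.1 and from Theorem 3.1 with $k=\lceil N^{1/(s+1)}\rceil$.

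If either conclusion of part (b) fails on a set of positive measure, Theorem 4.1 gives Inequalities 4.8 with $a=m$. Hence
$$N\le12m\qquad\text{or}\qquad N\le(4s+8)(m/\ell)^{(s+1)/s}.$$
Each alternative implies $m\ge M/(4s+8)$. ////

**Proof of Corollary 2.1.** The hypotheses give $(e-1)/e<\kappa<e/(e+1)$. For large $N$, apply Theorem 3.1 with $s=e-1$ and $k=\lceil N^{1/e}\rceil$, and Theorem 2.1(b) with $s=e$. ////

**Proof of Theorem 2.2.** The upper bound follows from Theorem 4.1 and Inequalities 4.8 with $a=m$.

For the lower bound, Proposition 3.1 handles any $m+1$ points. Let $C_s$ be the constant of Theorem 3.2, and put
$$R=\min\{n,(m/\ell)^{1/s}\},\qquad C'=\max\{C_s,s+2\},\qquad k=\lfloor R/C'\rfloor.$$
If $k=0$, then $mR/\ell<C'm$, and $m+1$ points already suffice.

Otherwise $(s+1)k+1\le n$, and $b=\lfloor m/(C_s\ell k^s)\rfloor\ge1$. Take the points
$$(e_{i_0},\dots,e_{i_s},t)\in\mathbf R^{(s+1)k+1}\subset\mathbf R^n\qquad(1\le i_0,\dots,i_s\le k,\ \ t=1,\dots,b).$$
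The value of $t$ splits them into $b$ blocks that satisfy the hypotheses of Theorem 3.2. Thus $m$ neurons handle
$$bk^{s+1}\ge\frac{mR}{4C_sC'\ell}$$
points. The larger of the two constructions has the required order. ////

**Proof of Theorem 2.3.** Split $X$ into $\lceil N/n_*\rceil\le2N/n_*$ blocks of at most $n_*$ points. By general position, each block is affinely independent and its affine hull contains no other input. A generic hyperplane through the block therefore misses all other inputs. Theorem 3.2 with $k=\lceil n_*^{1/(s+1)}\rceil$, together with Proposition 3.1, gives the upper bound.

Now let $S$ saturate rapidly and put $m=\mu_s^*(X)$. On $n+1$ affinely independent inputs, $\max_i|w\cdot x_i+\beta|$ is a norm of $(w,\beta)$. Hence there is $c_0>0$ such that, for any $w\ne0$ and any $\beta$, at most $n_*$ inputs satisfy $|w\cdot x_i+\beta|<c_0|w|$.

Choose, definably in $(\xi,\varepsilon)$, an $\varepsilon$-steep net $F$ of width $m$ that interpolates $\xi$ with $\operatorname{sens}_s\le\varepsilon$. Put
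$$t_{ij}=w_j\cdot x_i+\beta_j,\qquad A_i=\{j:|t_{ij}|<c_0|w_j|\}.$$
Then $\sum_i|A_i|\le mn_*$. By Lemma 4.2(i), we may assume that the sets $A_i$ and the signs of the $t_{ij}$ do not depend on $(\xi,\varepsilon)$.

Let $F_i$ be obtained from $F$ by replacing each neuron $j\notin A_i$ with the constant $\operatorname{sgn}t_{ij}$. For such $j$,
$$|t_{ij}|\ge c_0/\varepsilon,\qquad|\alpha_j|\le|w_j|\le|t_{ij}|/c_0.$$
Rapid saturation and Lemma 2.1 therefore give $\partial^\gamma(F-F_i)(x_i)\to0$ for $|\gamma|\le s$.

Repeat case (a) of the proof of Theorem 4.1, using $F_i$ in place of $F$ at $x_i$. That argument needs only that the errors tend to zero. Since $F_i$ does not depend on $(w_j,\beta_j)$ for $j\notin A_i$, the corresponding columns of $c_i^\nu$ vanish. We obtain Inequalities 4.8 with $a=mn_*/N$. Thus
$$N\le12m\qquad\text{or}\qquad N^{(s+1)/s}\le(4s+8)(m/\ell)^{(s+1)/s}n_*^{1/s}.$$
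Each alternative implies $m\ge M_*/(4s+8)$. ////

**Example 4.1.** At affinely independent inputs, the $N-1$ neurons of Proposition 3.1 are optimal in order of magnitude for a fixed $s$ exactly when $\ell$ has order at least $N^{1/(s+1)}$.

For very large $s$, they are optimal within a factor of three for every $X$ and $\ell$. Indeed, suppose $\mu_s(X)\le m$ and $s>Nm$. Take $k=2$ and $r=0$ in Inequality 4.2. Then $D=s$, so the last term is less than $1$. Since the other terms are integers, $N\ell\le\ell(m+1)+2m$, and hence $N-1\le3m$. ////

**Remark 4.1.** Two questions are left open. First, for generic inputs with $N\gg n$ and unrestricted weights, the lower bound of Theorem 2.1(b) need not match the upper bound of Theorem 2.3. We expect the upper bound to be sharp, but have proved this only for steep nets with rapidly saturating sigmoids. Second, the proofs give no estimate of the size of the weights in Section 3, or of how small $\delta$ must be in Corollary 2.1. ////

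## APPENDIX

**Proof of Lemma 2.1.** For $t\ne0$, put $f_d(t)=t^{a+d}(S-\operatorname{sgn})^{(d)}(t)$. By hypothesis $f_0\to0$ at $\pm\infty$. Suppose $f_d\to0$. By monotonicity, $tf_d'(t)$ has a limit at each infinity. A nonzero limit would make $|f_d|$ grow at least logarithmically, so both limits are zero. Hence
$$f_{d+1}=tf_d'-(a+d)f_d\to0,$$
and the lemma follows by induction. ////

**Proof of Lemma 4.1.** Pass to a subsequence on which $\varrho=\max_p\operatorname{rank}T^\nu(p)$ is constant. If $\varrho=0$, take $\omega=1$.

Otherwise, pass to a further subsequence on which the same $\varrho$ columns have an exterior product that is not identically zero in $p$. These products lie in a fixed finite-dimensional space of polynomial maps. Divide each by its norm in that space to obtain $\omega^\nu$. Along a subsequence, $\omega^\nu\to\omega\ne0$.

Suppose $\omega(p)\ne0$ and $p^\nu\to p$. Then $\omega^\nu(p^\nu)\to\omega(p)$. For large $\nu$, the chosen columns of $T^\nu(p^\nu)$ are independent, and they span its range because the rank is at most $\varrho$. Thus $\omega^\nu(p^\nu)$ is a Plücker vector of that range. The Plücker map embeds the compact Grassmannian in projective space. So the ranges converge to the subspace with Plücker vector $\omega(p)$, which is $\Lambda(p)$. ////

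**Proof of Lemma 4.2.** (i) Take a $C^r$ cell decomposition adapted to $g$ and its domain, with $\varepsilon$ as the last variable. Over an open cell in $U$, the lowest cell of the domain has the form $\{0<\varepsilon<b(\xi)\}$ with $b$ positive and continuous. This cell is open, and it contains the product of a smaller box with an interval $(0,\varepsilon_1)$.

(ii) It suffices to treat a scalar $g$ and one partial derivative, say $\partial_1g$, since the argument can be repeated finitely many times. By monotonicity,
$$L(\xi)=\lim_{\varepsilon\to0}\partial_1g(\xi,\varepsilon)$$
exists in $[-\infty,\infty]$ and is definable.

Suppose $\{L\ne0\}$ contains a box. By cell decomposition, after changing the sign of $g$ if necessary, we have $L>c$ on a smaller box for some $c>0$. Apply (i) to the indicator of $\{\partial_1g>c\}$. After another shrinking this indicator is constant, and its value is $1$ because $L>c$. For two points $\xi$ and $\xi+te_1$ of the box with $t>0$, it follows that
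$$g(\xi+te_1,\varepsilon)-g(\xi,\varepsilon)\ge ct\qquad\text{for all small }\varepsilon.$$
This contradicts $g\to0$. Hence $\{L\ne0\}$ has measure zero, and the definable set $\{L=0\}$ contains a box. ////
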